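# The Loss-Difference Information That Accuracy Forces on a Set of Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Yueksel (2026) proved that accurate learners have loss-difference conditional mutual information (ld-CMI) of order $n$ in the worst case over the product distributions on a sign cube, and left open what holds at single distributions. We determine how far this lower bound can be localized. Consider the ridge loss in dimension $d\gg n$, and any set $P$ of product distributions whose means have norm $O(n^{-1/2})$. Up to $o(n)$ bits and $o(n)$ samples, the least worst-case ld-CMI on $P$ is an explicit function of the minimax risk $R$ of mean estimation on $P$. Excess risk $\varepsilon$ forces linear information when $1/R$ is below $n+1/(2\varepsilon)$, and does not when it is above. Consequently, no linear lower bound holds at a prescribed distribution, but every accurate learner obeys one outside a set of exponentially small prior mass. We find the exact exponent. Finally, we give a hypercube of distributions on which every accurate learner reveals $\Omega(n)$ bits through its losses, while for $d\ge n^3$ one accurate learner reveals only $O(1/n)$ bits through all of its noiseless loss differences.

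## 1 Introduction

In the supersample experiment of Steinke and Zakynthinou (2020), a learner trains on one point from each of $n$ pairs, and an observer who knows the pairs tries to recover the choices. The observer may see the model, its $2n$ losses, or only the $n$ differences of losses within pairs. The resulting quantities are CMI, evaluated CMI, and the ld-CMI of Wang and Mao (2023). Each is at most the preceding one, and each bounds the generalization gap. At which distributions does accuracy force the last of them to be large? Is it forced wherever the other two are?

The lower bounds in Table 1 concern a worst case, found by averaging over a chosen prior. The closest is that of Yueksel (2026). For regularized linear prediction at the optimal sample size and $d\gtrsim n$, it shows that loss differences observed with Gaussian noise of level $\tau$ carry $\Theta(n/(1+(\tau/\varepsilon)^2))$ bits at the worst product law. The lower half is an average over a beta prior, and Section 9 of that paper asks for bounds at a single law.

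**Table 1: Where Accuracy Is Known to Force Information.**

| Work | Observation | Laws | Conclusion |
|---|---|---|---|
| Attias et al. (2024) | model | worst case | order of CMI |
| Feldman et al. (2026) | model | a chosen prior | order of sample information |
| Yueksel (2026) | loss differences | a beta prior | order of ld-CMI |
| This paper | loss differences | every set with means $O(n^{-1/2})$ | threshold and leading constant |

We answer both questions for the ridge loss, the running example of Yueksel (2026) and the strongly convex instance of Attias et al. (2024). Let $R$ be the minimax squared error for the mean on a set $P$ of laws. Let $\mathsf K(x)$ be the capacity of a binary symmetric channel whose input and output have squared correlation $x$. For $d/n\to\infty$, and up to a change of $o(n)$ in the sample size that defines $R$,

$$
\inf_{\varepsilon\text{-accurate learners}}\ \sup_{p\in P}\ \text{ld-CMI}
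= n\,\mathsf K\!\left(\Big(1+\frac1{2n\varepsilon}-\frac1{nR}\Big)_+\right)+o(n). \tag{1}
$$

There are three contributions.

- **The formula** (Theorem 1). Its lower half uses no prior and needs accuracy only on $P$. Its upper half is attained by a learner that is accurate at every product law.
- **Single laws** (Section 4). One learner can escape the linear lower bound at any $e^{d/16}$ prescribed laws of this range. Under the beta prior, the largest mass on which a learner can escape it is $e^{-\Theta(d)}$, and we compute the exponent.
- **A noiseless separation** (Theorem 7). On one set of laws, for one loss and one accuracy, the least evaluated CMI is $\Theta(n)$ and the least ld-CMI is $O(1/n+n^2/d)$.

### 1.1 Related Work

Lower bounds for the model in convex learning are due to Livni (2023), Attias et al. (2024) and Voitovych et al. (2025). They use fingerprinting (Dwork et al., 2015; Steinke and Ullman, 2017). Feldman et al. (2026) obtain tight bounds on sample information by strong data processing. Haghifam et al. (2023) bound the evaluated CMI of gradient descent from below. Wang and Mao (2024) anticipated that the tradeoff for models extends to ld-CMI, and Yueksel (2026) proved this on the full product family. Theorem 7 shows that the extension can fail on a subfamily. The separation in Yueksel (2026, Section 7) compares two particular learners for two different losses, and it needs observation noise.

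Our constructions borrow several ideas. Testing for a favoured parameter is the idea of Hodges's estimator, and Le Cam (1953) showed that its exceptional sets are null. Levi and Dagan (2026, Appendix E.2) use such a test for the linear loss to show that a hard distribution for reconstruction must depend on the learner. Removing the correlation between an estimate and its noise is the divergence-free correction of Ma and Ping (2017). Their equation (39b) contains the Gaussian form of our quantity $1/R-n$. We also use randomized response (Warner, 1965), the blowing-up method (Ahlswede et al., 1976), and Gaussian random codes under non-Gaussian noise (Lapidoth, 1996).

## 2 Setting

Let $W$ be the unit ball of $\mathbb R^d$. For $p\in[-1,1]^d$, let $D_p$ be the product law on $\{\pm d^{-1/2}\}^d$ with mean $\mu_p=p/\sqrt d$. These laws form the *family*. The loss is
$$f(\theta,z)=\|\theta\|^2/2-\langle\theta,z\rangle,$$
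with excess risk $\|\theta-\mu_p\|^2/2$. A learner maps $n$ points and an independent seed to $\hat\theta\in W$. It is *accurate on $P$* if $\mathbb E_p\|\hat\theta-\mu_p\|^2\le2\varepsilon$ for all $p\in P$.

Draw $\tilde Z=(Z_{j,i})_{j\in\{0,1\},i\le n}$ i.i.d. from $D_p$, and draw $U$ uniformly from $\{0,1\}^n$, independently. The training points are $z_i=Z_{U_i,i}$ and the ghosts are $z_i'=Z_{1-U_i,i}$. Put $\sigma_i=1-2U_i$, $e_i=z_i-\mu_p$ and $e_i'=z_i'-\mu_p$. The loss differences are
$$X_i=f(\hat\theta,Z_{1,i})-f(\hat\theta,Z_{0,i})=\sigma_i\langle\hat\theta,z_i-z_i'\rangle .$$
For $Y=X+\tau G$, with $G$ an independent standard Gaussian vector, we use the three measures of Yueksel (2026), in bits:
$$
\mathcal I^{\rm ind}_p(Y)=\sum_iI(Y_i;U_i)\ \le\ \mathcal I^{\rm joint}_p(Y)=I(Y;U)\ \le\ \mathcal I^{\rm cand}_p(Y)=I(Y;U\mid\tilde Z).
$$
The summed ld-CMI $\sum_iI(Y_i;U_i\mid\tilde Z)$ also lies between the first and the last. We write $\mathcal Q_p$ for any of these four quantities.

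**Regime.** Fix $a\in(0,1)$ and $B>0$. Throughout,
$$n\to\infty,\qquad d/n\to\infty,\qquad \varepsilon=\frac1{2an},\qquad m=\lceil nd^{-1/4}\rceil=o(n).$$
The sample mean is then accurate on the family. A nonempty set $P=P_n$ is *local* if $\|\mu_p\|^2\le B/n$ on $P$. The beta prior of Yueksel (2026) concentrates on such a set. Statements hold for all sufficiently large $n$, and constants $c,C>0$ do not depend on $n$, $d$, the law or the learner.

The minimax risk from $N$ points is
$$R_N(P)=\inf_{\hat\mu}\sup_{p\in P}\mathbb E_p\|\hat\mu-\mu_p\|^2\le1/N.$$
With $\mathrm h_2$ the binary entropy and $1/0=\infty$, define
$$
x_N(P)=1+a-\frac1{nR_N(P)},\qquad
\mathsf K(x)=1-\mathrm h_2\Big(\frac{1+\sqrt x}2\Big)=\frac1{2\ln2}\sum_{j\ge1}\frac{x^j}{j(2j-1)} .
$$
On $[0,1]$, the function $\mathsf K$ is increasing and convex, and $\mathsf K(x)/x$ extends to a positive continuous function.

## 3 Main result

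**Theorem 1 (The tradeoff on a set of laws).** *Let $P$ be local and fix $x\in[0,1]$.*

*(i) Suppose that $x>0$ and $\liminf x_{n+2m}(P)>x$. Every learner that is accurate on $P$ has a law $p\in P$ at which, for all $\tau\ge0$,*
$$
\mathcal I^{\rm ind}_p(X+\tau G)\ge(1-o(1))\,n\,\mathsf K\Big(\frac{x^2}{x+(\tau/\varepsilon)^2}\Big).
$$
*The $o(1)$ is uniform in the learner and in $\tau$.*

*(ii) Suppose that $\limsup x_{n-2m}(P)<x$. Some learner that is accurate on the whole family satisfies*
$$
\sup_{p\in P}\mathcal I^{\rm cand}_p(X)\le n\,\mathsf K(x)+C\Big(x+\frac1n+\frac{n^2}d\Big).
$$

*In particular, if $nR_{n-2m}(P)$ and $nR_{n+2m}(P)$ both tend to $r$, then*
$$\inf_{\hat\theta}\sup_{p\in P}\mathcal Q_p(X)=n\,\mathsf K\big((1+a-1/r)_+\big)+o(n),$$
*whether the infimum requires accuracy on $P$ or on the family.*

To read the formula, call the reciprocal of a squared error a precision. Accuracy requires precision $an$. Knowing that $p\in P$ adds $1/R-n$ to the precision of the sample mean, and a learner can use this part almost without affecting its loss differences. The remainder, $xn$, costs $\mathsf K(x)$ bits per pair.

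**An Example.** The ball $P=\{p:\|\mu_p\|^2\le B/n\}$ has $r=B/(1+B)$ (Appendix B.1), as in the Gaussian problem of Pinsker (1980). The least information on it is therefore $n\mathsf K((a-1/B)_+)+o(n)$. At $n=1/\varepsilon$ the coefficient approaches $\mathsf K(1/2)\approx0.399$ as $B$ grows. Section 6 shows that the vertices of a cube inscribed in this ball behave very differently.

## 4 What the formula means for single laws

**Corollary 2 (Prescribed laws).** *If $P$ is local and $|P|\le e^{d/16}$, some learner that is accurate on the family has $\mathcal Q_p(X)\le C(1/n+n^2/d)$ at every $p\in P$.*

*Proof.* The nearest-point bound (A.2) gives $nR_{n-2m}(P)\le1/2+o(1)$. Hence $\limsup x_{n-2m}(P)\le a-1<0$, and Theorem 1(ii) applies with $x=0$. ∎

A bound at single laws must therefore allow exceptions that depend on the learner. We measure them by the prior $\Pi$ that Yueksel (2026) uses for this loss. Its coordinates are i.i.d. with density $c_\kappa(1-t^2)^{\kappa/2-1}$, where $\kappa=1/(16\varepsilon)-1$. Call $p$ *$x$-exceptional* for a learner if
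$$\mathcal Q_p(X+\tau G)<n\,\mathsf K\Big(\frac{x^2}{x+(\tau/\varepsilon)^2}\Big)\quad\text{for some }\tau\ge0.$$
At every other law, the information is $\Omega(n/(1+(\tau/\varepsilon)^2))$ at all noise levels simultaneously.

**Theorem 3 (Mass of the exceptional laws).** *Fix $0<x\le a/2$. With the supremum over learners that are accurate on the family,*
$$
\sup_{\hat\theta}\ \Pi(p\text{ is }x\text{-exceptional})\le\exp\Big\{-\frac d2\Big(\ln(1+a-x)-\frac a8\Big)+o(d)\Big\}.
$$
*If $\ln d=o(n)$, this holds with equality.*

The exponent is positive because $\ln(1+a/2)\ge a/3$. The upper bound holds because a set of large prior mass has large minimax risk. It is attained on small shells around the words of a channel code. Appendix B gives the proof.

## 5 Proof of Theorem 1: the distance from the mean to an affine hull

### 5.1 Architecture and Tools

Both halves study the affine hull of the training points and one more point. In the lower half, that point is the learner's output. If the loss differences are uninformative, the hull passes close to the mean, and this gives an estimator that beats the minimax risk. In the upper half, the extra point is a nearly minimax estimate, and the learner moves within the hull until training and ghost losses agree.

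We use three lemmas, proved in Appendix A. The first sharpens the fair-bit bound in the transfer theorem of Yueksel (2026), which gives the last expression below.

**Lemma 4 (Fair bits).** *For square-integrable real $Y_1,\dots,Y_n$, not all zero,*
$$
\sum_iI(Y_i;U_i)\ge n\,\mathsf K\Big(\frac{(\sum_i\mathbb E\sigma_iY_i)^2}{n\sum_i\mathbb EY_i^2}\Big)\ge\frac{(\sum_i\mathbb E\sigma_iY_i)^2}{2\ln2\,\sum_i\mathbb EY_i^2}.
$$

**Lemma 5 (Near-orthogonality).** *Let $\delta=(n/d)^{1/4}+B/n$ and $\|\mu_p\|^2\le B/n$. There is an event $\mathcal E$, determined by $\tilde Z$ and of probability at least $1-d^{-2}$, on which the Gram matrix of the $2n$ vectors $e_i,e_i'$ is within $\delta$ of the identity in operator norm, and*
$$\sum_i\big(\langle\mu_p,e_i\rangle^2+\langle\mu_p,e_i'\rangle^2\big)\le B\delta^2/n.$$

**Lemma 6 (Amplification).** *Suppose that a randomized estimator from $N\le2n$ points has error at most $t$ with probability at least $1/d$ at each $p\in P$. Then some $W$-valued estimator from $N+m$ points has error at most $t+d^{-1/10}n^{-1/2}$ with probability at least $1-d^{-2}$ at each $p\in P$.*

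Write $\mu=\mu_p$. For $k\in\{n-1,n\}$, let $\bar z$ be the mean of $z_1,\dots,z_k$, let $\bar e=\bar z-\mu$, and let $\mathcal V=\operatorname{span}\{z_i-\bar z:i\le k\}$. Given a point $y$, let $u$ be the unit vector along the projection of $y-\bar z$ on $\mathcal V^\perp$, with $u=0$ if the projection vanishes. Put $h=\langle u,\mu-\bar z\rangle$.

The affine hull of $z_1,\dots,z_k,y$ is $\bar z+\mathcal V+\mathbb Ru$. Its distance $\rho$ from $\mu$ satisfies
$$\rho^2=\|\bar e\|^2-\|\operatorname{proj}_{\mathcal V}\bar e\|^2-h^2.$$
Every $v\in\mathcal V$ has the form $\sum_{i\le k}c_ie_i$ with $\sum c_i=0$. On $\mathcal E$ this gives $|\langle v,\bar e\rangle|\le\delta\|c\|/\sqrt k$ and $\|v\|^2\ge(1-\delta)\|c\|^2$. Thus, uniformly on $\mathcal E$,
$$
n\|\bar e\|^2=1+o(1),\qquad n\rho^2=1-nh^2+o(1). \tag{2}
$$

### 5.2 The Lower Half

Take $k=n$ and $y=\hat\theta$. Put $\Lambda=a-x$ and $r_1=1/(1+\Lambda)$. The hypothesis says that $r_1<\liminf nR_{n+2m}(P)\le1$, so $\Lambda>0$.

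**Step 1: A Law at Which the Hull Is Far.** We claim that some $p\in P$ has
$$\mathbb P_p(\mathcal E,\ n\rho^2\le r_1)<2/d. \tag{3}$$
Suppose not. With one fresh point $z_0$, form the estimator $\bar z+\langle u,z_0-\bar z\rangle u$. Its squared error is
$$\|\bar e\|^2-h^2+\langle u,z_0-\mu\rangle^2.$$
By Markov's inequality, the last term is at most $2/d$ with conditional probability at least $1/2$. By (2), the squared error is then at most $(r_1+o(1))/n$ with probability at least $1/d$, at every $p\in P$. Lemma 6 gives $nR_{n+1+m}(P)\le r_1+o(1)$. This contradicts the hypothesis, since $R_N$ is nonincreasing in $N$.

Fix a law that satisfies (3). The event $\mathcal F=\mathcal E\cap\{n\rho^2>r_1\}$ has probability at least $1-3/d$.

**Step 2: From Distance to Signal.** Write
$$\hat\theta-\mu=\sum_ic_ie_i+e^\perp,$$
with $e^\perp$ orthogonal to all $e_i$. Put $T=\sum_ic_i$ and $s_i=\langle\hat\theta-\mu,e_i\rangle$. For every real $\gamma$, the hull contains $\mu+\bar e+\gamma((T-1)\bar e+e^\perp)$. Hence, on $\mathcal F$,
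$$(1-\gamma(1-T))^2(1+\delta)+\gamma^2n\|e^\perp\|^2>r_1 .$$
Choosing $\gamma=(1-r_1)/(1-T)$ gives
$$(1-T)^2\le(\Lambda+o(1))\,n\|e^\perp\|^2, \tag{4}$$
which also holds if $T=1$.

Define
$$M=\mathbb E\sum_is_i,\qquad V=n\mathbb E\|s\|^2,\qquad V^\perp=n\mathbb E\|e^\perp\|^2.$$
The vector $s$ is the Gram matrix of the $e_i$ applied to $c$. On $\mathcal E$ it follows that
$$\Big|T-\sum_is_i\Big|\le2\delta\sqrt n\,\|s\|,\qquad \frac{\|s\|^2}{1+\delta}+\|e^\perp\|^2\le\|\hat\theta-\mu\|^2.$$
Always $\|s\|^2\le16n$ and $\|e^\perp\|\le2$, so $\mathcal E^c$ contributes $o(1)$ to $V+V^\perp$. Accuracy gives the first bound below. The second follows from (4), with Cauchy–Schwarz applied on $\mathcal F$ and on its complement:
$$
V+V^\perp\le\frac1a+o(1),\qquad M\ge1-\sqrt{\Lambda V^\perp}-o(1).
$$
Since $x+\Lambda=a$, we have $\sqrt{xV}+\sqrt{\Lambda V^\perp}\le\sqrt{a(V+V^\perp)}\le1+o(1)$. Therefore
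$$
M\ge\sqrt{xV}-o(1),\qquad M\ge1-\sqrt{1-x/a}-o(1)\ge\frac x{2a}-o(1). \tag{5}
$$

**Step 3: From Signal to Information.** We have
$$\sigma_iX_i=s_i+\langle\mu,e_i\rangle-\langle\hat\theta,e_i'\rangle.$$
The last two terms are centred. Their second moments are $O(1/(nd))$, because the ghost is independent of $\hat\theta$ and $\|\mu\|^2+\mathbb E\|\hat\theta\|^2=O(1/n)$. So $Y=X+\tau G$ satisfies
$$\sum_i\mathbb E\sigma_iY_i=M,\qquad n\sum_i\mathbb EY_i^2\le V+o(1)+n^2\tau^2.$$
By (5) and $2an=1/\varepsilon$,
$$\frac{V+o(1)+n^2\tau^2}{M^2}\le(1+o(1))\Big(\frac1x+\frac{(\tau/\varepsilon)^2}{x^2}\Big).$$
Lemma 4 and the uniform continuity and positivity of $\mathsf K(t)/t$ prove (i). ∎

### 5.3 The Upper Half

Let $r=\limsup nR_{n-2m}(P)$. If $x>a$, put $\Lambda=0$. Otherwise choose $\Lambda$ with $a-x<\Lambda<1/r-1$. In both cases $x+\Lambda>a$. Fix $\eta>0$ with $1/(x+\Lambda)+\eta^2<1/a$, and set
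$$\bar w=\frac x{x+\Lambda},\qquad\beta=\frac{\sqrt x}{x+\Lambda},\qquad h_0=\frac\Lambda{1+\Lambda}.$$

**Step 4: The Learner.** Take $k=n-1$. First suppose that $\Lambda>0$, and choose $r<r_1<r_2<1-h_0$. By Markov's inequality, a nearly minimax estimator from $n-2m$ points has squared error at most $r_1/n$ with probability bounded away from zero on $P$. Lemma 6 then gives an estimator $y$, computed from $z_1,\dots,z_k$, with
$$\mathbb P_p(n\|y-\mu\|^2>r_2)\le d^{-2}\qquad(p\in P). \tag{6}$$
Form $u$ and $h$ from $y$. The last training point estimates $h$:
$$\hat h=\langle u,z_n-\bar z\rangle=h+\langle u,e_n\rangle.$$
Say that the *test passes* if $n\hat h^2\ge h_0$.

Draw independent signs $\zeta_i$ of mean $\sqrt x$ and independent standard Gaussians $g_i$. The weights $w_i=\beta\zeta_i+\eta g_i$ have mean $\bar w$. If the test passes, put
$$
\theta_0=\bar z+\frac{1-\bar w}{n\hat h}\,u,\qquad \theta'=\theta_0+\frac1n\sum_{i=1}^n(w_i-\bar w)z_i,
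$$
and output the projection of $\theta'$ on $W$. Otherwise output $\bar z$.

If $\Lambda=0$, then $\bar w=1$. In that case we take $\theta_0=\bar z$, let the test always pass, and omit every term with a factor $1-\bar w$ below.

**Step 5: Accuracy at Every Law.** Let $p\in[-1,1]^d$ be arbitrary. When the test passes, averaging over the weights and using $\|z_i\|=1$ gives
$$
n\mathbb E_w\|\theta'-\mu\|^2=n\|\bar e\|^2-2(1-\bar w)\frac h{\hat h}+\frac{(1-\bar w)^2}{n\hat h^2}+\beta^2+\eta^2-\bar w^2 .
$$
The test ensures $1/(n\hat h^2)\le1+1/\Lambda$ and $|h/\hat h-1|\le\sqrt{n/h_0}\,|\langle u,e_n\rangle|$. Also $(1-\bar w)^2/\Lambda+\beta^2=1/(x+\Lambda)$. The right side is therefore at most
$$n\|\bar e\|^2-1+\frac1{x+\Lambda}+\eta^2+C\sqrt n\,|\langle u,e_n\rangle|.$$
Now $\mathbb E\|\bar e\|^2\le1/k$ and $\mathbb E|\langle u,e_n\rangle|\le d^{-1/2}$, and projection does not increase the error. Combining the two outcomes of the test, uniformly in $p$,
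$$n\mathbb E_p\|\hat\theta-\mu\|^2\le\max\Big\{1,\frac1{x+\Lambda}+\eta^2\Big\}+o(1)<\frac1a .$$

**Step 6: The Loss Differences on $P$.** Let $p\in P$, and let $\mathcal G$ be the event that $\mathcal E$ holds and the test passes. The point $y$ lies in the hull, so $\rho\le\|y-\mu\|$. By (2) and (6), with probability at least $1-2d^{-2}$, the event $\mathcal E$ holds and $nh^2\ge1-r_2-o(1)$. As $1-r_2>h_0$, Hoeffding's inequality for $\langle u,e_n\rangle$ yields
$$\mathbb P(\mathcal G^c)\le2d^{-2}+2e^{-cd/n}. \tag{7}$$

Put $A_{ij}=\langle z_i-z_i',z_j\rangle$ and $b_i=n\langle\theta_0,z_i-z_i'\rangle$. With $\odot$ the coordinatewise product, the loss differences $X'$ of $\theta'$ satisfy
$$nX'=\sigma\odot\big(b+A(w-\bar w\mathbf 1)\big). \tag{8}$$
We show that $A$ is close to $I$ and $b$ to $\bar w\mathbf 1$.

Since $A_{ij}=\langle e_i-e_i',e_j\rangle+\langle e_i-e_i',\mu\rangle$, Lemma 5 gives $\|A-I\|_{\rm op}\le C\delta\le1/2$ on $\mathcal E$. The variable $A_{ii}-1=-\langle z_i',z_i\rangle$ has second moment at most $B^2/n^2+1/d$. For any set $J$ of indices that excludes $i$, independence gives
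$$\mathbb E\Big(\sum_{j\in J}A_{ij}\Big)^2\le\frac2d\,\mathbb E\Big\|\sum_{j\in J}z_j\Big\|^2\le\frac{2(1+B)|J|}d .$$
With $\mathbf 1'=(1,\dots,1,0)$, it follows that
$$\mathbb E\|A-I\|_F^2+\mathbb E\|(A-I)\mathbf 1'\|^2\le C(1/n+n^2/d). \tag{9}$$

For $i\le k$ we have $\langle u,e_i\rangle=-h$, because $u\perp\mathcal V$. Setting $\xi_i=\langle u,e_n-e_i'\rangle$ for $i\le n$, we obtain
$$
b-\bar w\mathbf 1=\frac nk(A-I)\mathbf 1'+\frac1k\mathbf 1'-\bar w(\mathbf 1-\mathbf 1')+\frac{1-\bar w}{\hat h}\,\xi .
$$
Here $\mathbb E\|\xi\|^2\le2n/d$ and $\bar w^2\le Cx$, while $\hat h^{-2}\le n/h_0$ on $\mathcal G$. Hence
$$\mathbb E\big[\|b-\bar w\mathbf 1\|^2;\,\mathcal G\big]\le C(x+1/n+n^2/d). \tag{10}$$

**Step 7: Comparison with Randomized Response.** Define $X''=X'$ on $\mathcal G$ and $X''=\sigma\odot w/n$ otherwise. Let $\omega=\sigma\odot\zeta$. Then $I(\omega;U\mid\tilde Z)=n\mathsf K(x)$.

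Condition on everything except $g$; this determines $\mathcal G$. Off $\mathcal G$, the law of $nX''$ is $\mathcal N(\beta\omega,\eta^2I)$. On $\mathcal G$ it is Gaussian by (8), and its divergence from $\mathcal N(\beta\omega,\eta^2I)$, in nats, is
$$
\frac{\|b-\bar w\mathbf 1+(A-I)(\beta\zeta-\bar w\mathbf 1)\|^2}{2\eta^2}+\frac12\sum_j(\nu_j-1-\ln\nu_j).
$$
Here $\nu_j\in[1/4,9/4]$ are the eigenvalues of $AA^\top$, so the second term is at most $C\|AA^\top-I\|_F^2\le C'\|A-I\|_F^2$. The coordinates of $\beta\zeta-\bar w\mathbf 1$ are centred, i.i.d., and independent of $(A,b,\mathcal G)$. By (9) and (10), the expected divergence is at most $C(x+1/n+n^2/d)$.

The reference law depends only on $\omega$, so this expected divergence bounds $I(X'';U\mid\omega,\tilde Z)$. The chain rule gives
$$I(X'';U\mid\tilde Z)\le n\mathsf K(x)+C(x+1/n+n^2/d).$$

It remains to pass from $X''$ to $X$. On $\mathcal G$, Lemma 5 gives $\|\theta'\|\le Cn^{-1/2}+C\|g\|/n$, so the projection acts with probability at most $e^{-cn^2}$. With (7),
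$$\gamma:=\mathbb P(X\ne X'')\le2d^{-2}+2e^{-cd/n}+e^{-cn^2}.$$
Reveal $X''$ and whether $X=X''$. If they agree, $X$ adds nothing; otherwise it adds at most $n$ bits. Thus
$$I(X;U\mid\tilde Z)\le I(X'';U\mid\tilde Z)+\mathrm h_2(\gamma)+n\gamma.$$
As $\mathrm h_2(\gamma)\le2\sqrt\gamma$, the last two terms are $O(1/n+n^2/d)$. This proves (ii). ∎

### 5.4 Assembly

Suppose that both normalized risks tend to $r$, and put $x_*=(1+a-1/r)_+\le a$. Apply (ii) with $x\downarrow x_*$, noting that $n^2/d=o(n)$. If $x_*>0$, apply (i) with $x\uparrow x_*$. The continuity of $\mathsf K$ and the ordering of the measures give the last assertion of Theorem 1. ∎

## 6 Accuracy can force evaluated CMI without forcing ld-CMI

Let $L=(f(\hat\theta,Z_{j,i}))_{j,i}$ be the table of all $2n$ losses. The evaluated CMI is $I_p(L;U\mid\tilde Z)$. It is at most the CMI of the model.

**Theorem 7 (Noiseless separation).** *Let $B\ge16$ and $B>1/a$, and let $P=\{\pm\sqrt{B/n}\}^d$.*

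*(i) Every learner that is accurate on $P$ has $\max_{p\in P}I_p(L;U\mid\tilde Z)\ge cn$.*

*(ii) Some learner that is accurate on the whole family has $\max_{p\in P}I_p(X;U\mid\tilde Z)\le C(1/n+n^2/d)$.*

For example, take $\varepsilon=1/n$, $B=16$ and $d=n^3$. Every generalization bound of the form $C\sqrt{I_p(L;U\mid\tilde Z)/n}$ then stays above a constant somewhere on $P$, for every accurate learner. The range-scaled ld-CMI bound of Wang and Mao (2023) is at most $C\sqrt{\mathcal I^{\rm cand}_p(X)/n}$, which is $O(1/n)$ on all of $P$ for the learner in (ii).

*Proof.* Put $\alpha=\sqrt{B/n}$. For (ii), estimate each sign of $p$ by majority vote. From $N$ points, a vote fails with probability at most $e^{-N\alpha^2/2}$. Hence
$$\limsup nR_{n-2m}(P)\le4Be^{-B/2}<1/2,$$
and Theorem 1(ii) applies with $x=0$.

For (i), the usual fingerprinting correlation need not be large, as (ii) shows. We reweight its coordinates using earlier training points, and then estimate it from ghost losses.

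**A Weighted Correlation.** Draw $p$ uniformly from $P$. Let $T_k=\sqrt d\sum_iz_{i,k}$ and $\vartheta=\operatorname{artanh}\alpha$. The posterior mean $\mu^*$ of $\mu_p$ has coordinates
$$\mu^*_k=\alpha\tanh(\vartheta T_k)/\sqrt d.$$
By symmetry, $\mathbb E_p\mu^*=\varrho\mu_p$ for a number $\varrho$ that does not depend on $p$. By the central limit theorem, $\varrho\to\mathbb E\tanh(B+\sqrt B\,G_1)<1$.

Accuracy gives $\mathbb E_p\langle\hat\theta,\mu_p\rangle\ge(B-\sqrt{B/a})/n$, and $B-\sqrt{B/a}>0$. On prior average, $\mathbb E\langle\hat\theta,\mu^*\rangle=\mathbb E\langle\hat\theta,\mu_p\rangle$. Therefore
$$\mathbb E\langle\hat\theta,\mu^*-\mathbb E_p\mu^*\rangle=(1-\varrho)\,\mathbb E\langle\hat\theta,\mu_p\rangle\ge c_0/n$$
for some $c_0>0$. Fix a $p\in P$ at which this lower bound holds. All expectations below are at that law.

Expand $\mu_k^*$ in its Doob martingale with respect to $z_1,\dots,z_n$. Since $z_{i,k}$ takes two values, the $i$th increment is a predictable multiple of $e_{i,k}$. The multiple is at most $\alpha\vartheta\le2B/n$ in absolute value, by the Lipschitz constant of $\mu^*_k$ in $z_{i,k}$. Thus
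$$\mu^*-\mathbb E\mu^*=\frac1n\sum_i\Psi_ie_i,$$
where $\Psi_i$ is diagonal, is determined by $z_1,\dots,z_{i-1}$, and has norm at most $2B$.

The increments are orthogonal and $\mathbb E\|\hat\theta\|^2\le C/n$. So the first $2\ell$ terms contribute at most $C\sqrt{\ell/n}$ to $\sum_i\mathbb E\langle\hat\theta,\Psi_ie_i\rangle$. Take $\ell=\lfloor c_1n\rfloor$ with $c_1>0$ small enough. Then
$$\sum_{i>2\ell}\mathbb E\langle\hat\theta,\Psi_ie_i\rangle\ge c_0/2. \tag{11}$$

**Reading the Correlation from Losses.** Let $Q$ be the $\ell\times d$ matrix with rows $z'_{2j}-z'_{2j-1}$. It is independent of the training points, the seed and the remaining ghosts, and
$$\mathbb EQ^\top Q=\frac{2\ell(1-\alpha^2)}d\,I.$$
The entries of $Q\hat\theta$ are differences of ghost losses from different pairs. For $i>2\ell$, define
$$Y_i=\big\langle Q\hat\theta,\ Q\Psi_i(Z_{0,i}-Z_{1,i})\big\rangle .$$
This is a function of $(L,\tilde Z,U_1,\dots,U_{i-1})$. The bit $U_i$ is independent of $\tilde Z$ and of the earlier bits, so the chain rule gives
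$$I(L;U\mid\tilde Z)\ge\sum_{i>2\ell}I(Y_i;U_i). \tag{12}$$
Averaging over $Q$ and $z_i'$, and using (11),
$$\sum_{i>2\ell}\mathbb E\sigma_iY_i=\frac{2\ell(1-\alpha^2)}d\sum_{i>2\ell}\mathbb E\langle\hat\theta,\Psi_ie_i\rangle\ge\frac{cn}d. \tag{13}$$

**Energy.** Let $H$ have columns $\Psi_i(z_i-z_i')$ for $i>2\ell$. Then $\sum_iY_i^2\le\|QH\|_{\rm op}^2\|Q\hat\theta\|^2$. Given $(H,\hat\theta)$, the entries of $Q$ are independent and sub-Gaussian with variance proxy $2/d$. Apply the net bound (A.1) to $QH$ and to $Q\hat\theta$, and then Cauchy–Schwarz:
$$\mathbb E\sum_iY_i^2\le C(n/d)^2\,\mathbb E\big[\|H\|_{\rm op}^2\|\hat\theta\|^2\big].$$
For fixed unit vectors $v,v'$, the variable $v^\top Hv'$ is a martingale sum with variance proxy $8B^2/d$. By (A.1), $\|H\|_{\rm op}\le C$ with probability at least $1-e^{-d}$. Always $\|H\|_{\rm op}^2\le16B^2n$ and $\|\hat\theta\|\le1$. Hence
$$\mathbb E\sum_iY_i^2\le C(n/d)^2/n.$$
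With (12) and (13), Lemma 4 gives $I(L;U\mid\tilde Z)\ge cn$. ∎

## 7 Limitations and outlook

The results concern the ridge loss and $d/n\to\infty$. One loss suffices to rule out a bound at prescribed laws for the class of Yueksel (2026), but we have not proved the formula for other links or regularizers. Theorem 1 covers local sets, and it gives a bracket when the minimax risk jumps between $n-2m$ and $n+2m$ samples. The general learner need not be efficient. Small ld-CMI does not imply privacy: in Theorem 7, comparing losses across pairs recovers $\Omega(n)$ bits. It remains open to characterize the least evaluated CMI on an arbitrary set of laws.

**AI use statement.** This paper was written by an AI system. Its proofs have not been machine-checked.

## Appendix A: Probability tools

By Hoeffding's lemma, $\langle v,Z-\mu_p\rangle$ is sub-Gaussian with variance proxy $\|v\|^2/d$ at every law.

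**Nets.** Let $\Xi$ be a random $k\times k'$ matrix such that $v^\top\Xi v'$ is centred and sub-Gaussian with proxy $s^2$ for all unit $v,v'$. A union bound over $1/4$-nets of sizes at most $9^k$ and $9^{k'}$ gives
$$\mathbb P\big(\|\Xi\|_{\rm op}>Cs\sqrt{k+k'+t}\big)\le e^{-t}. \tag{A.1}$$

**Nearest Points.** Let $\mathcal L$ be a finite list, and let $v^*$ be its point nearest to $\mu$. Let $\hat v$ be its point nearest to the mean $\bar Z$ of $N$ fresh samples. Let $\xi$ be the maximum of $0$ and of $\langle v-v^*,\bar Z-\mu\rangle/\|v-v^*\|$ over $v\ne v^*$ in the list. Then
$$\|\hat v-\mu\|^2-\|v^*-\mu\|^2\le2\langle\hat v-v^*,\bar Z-\mu\rangle\le2\xi\big(\|\hat v-\mu\|+\|v^*-\mu\|\big).$$
Thus
$$\|\hat v-\mu\|\le\|v^*-\mu\|+2\xi,\qquad\mathbb P(\xi>s)\le|\mathcal L|e^{-Nds^2/2}.$$
Integrating the tail shows that every finite $P$ satisfies
$$R_N(P)\le\frac{8(\ln|P|+1)}{Nd}. \tag{A.2}$$

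**Proof of Lemma 4.** Let $\bar\sigma_i=\mathbb E[\sigma_i\mid Y_i]$. By Jensen's inequality, $I(Y_i;U_i)=\mathbb E\,\mathsf K(\bar\sigma_i^2)\ge\mathsf K(\mathbb E\bar\sigma_i^2)$. By Cauchy–Schwarz,
$$\Big(\sum_i\mathbb E\sigma_iY_i\Big)^2\le\sum_i\mathbb E\bar\sigma_i^2\ \sum_i\mathbb EY_i^2.$$
Apply Jensen's inequality over $i$, and then $\mathsf K(t)\ge t/(2\ln2)$. ∎

**Proof of Lemma 5.** Put $t=(n/d)^{1/4}$. Consider a combination of the $2n$ centred candidates with a fixed unit coefficient vector. Its squared norm is the average of $d$ independent squares of sub-Gaussian variables with proxy $1$, and has mean $1-\|\mu_p\|^2$. By Bernstein's inequality, it deviates by more than $t/2$ with probability at most $2e^{-cdt^2}$. A $1/4$-net proves the first claim outside probability $2\cdot9^{2n}e^{-c\sqrt{nd}}$.

A sub-Gaussian $\xi$ with proxy $1$ has $\mathbb Ee^{\xi^2/4}\le\sqrt2$. So the sum in the second claim exceeds $t^2\|\mu_p\|^2$ with probability at most $2^ne^{-\sqrt{nd}/4}$. Both probabilities are $o(d^{-2})$, since $\sqrt{nd}\gg n+\ln d$. ∎

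**Proof of Lemma 6.** After projection, we may assume that the estimator takes values in $W$. Let $T\in\{0,\dots,N\}^d$ count the positive entries in each coordinate. Its coordinates are independent. Given $T$, the sample is uniform among arrays with these counts, whatever $p$ is. We can therefore run the estimator on any count vector by drawing such an array and a seed.

Let $\mathcal A_p$ be the set of count vectors on which a run has error at most $t$ with probability at least $1/(2d)$. Then $\mathbb P_p(T\in\mathcal A_p)\ge1/(2d)$. Apply McDiarmid's bounded-differences inequality to the Hamming distance from $T$ to $\mathcal A_p$. The lower tail shows that its mean is at most $\sqrt{d\ln d}$. The upper tail then shows that it exceeds $3\sqrt{d\ln d}$ with probability at most $d^{-8}$.

Run the estimator $d^2$ times on every count vector within Hamming distance $3\sqrt{d\ln d}$ of $T$. This procedure does not use $p$. The resulting list has $\ln|\mathcal L|=O(\sqrt d\,\ln^{3/2}d)$. Outside probability $d^{-8}+e^{-d/2}$, it contains a point within $t$ of $\mu_p$.

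Select from the list by the nearest-point rule, using $m$ fresh samples. For $s=d^{-1/10}n^{-1/2}/2$ we have $mds^2/2\ge d^{11/20}/8\gg\ln|\mathcal L|$. The total failure probability is at most $d^{-2}$. ∎

## Appendix B: Proofs for the example and Section 4

In this appendix information is in nats. Let $\Pi_\kappa$ be the beta prior with $\kappa/n\to\lambda>0$, and let $\pi$ be its density on $[-1,1]^d$. Stirling's formula gives $c_\kappa\sim\sqrt{\kappa/(2\pi)}$. Theorem 3 has $\lambda=a/8$.

### B.1 Prior Mass and Minimax Risk

**Lemma B.1.** *Let $P$ be local and measurable, with $\Pi_\kappa(P)>0$. Let $N=n+o(n)$ and $v=\mathbb E_{\Pi_\kappa}[n\|\mu_p\|^2\mid p\in P]$. Then*
$$
\frac2d\ln\Pi_\kappa(P)\le\ln\big(\lambda(1+v)\,nR_N(P)\big)+1-\lambda v+o(1)\le\ln\big(nR_N(P)\big)+\lambda+o(1).
$$

*Proof.* Draw $p$ from $\Pi_\kappa$ conditioned on $P$, and let $T$ be the count vector of $N$ samples. With $\mathrm h$ denoting differential entropy,
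$$\ln\Pi_\kappa(P)=\mathbb E\ln\pi(p)+\mathrm h(p\mid T)+I(p;T).$$
From $\ln(1-t^2)\le-t^2$ we get
$$\mathbb E\ln\pi(p)\le\frac d2\Big(\ln\frac{\lambda n}{2\pi}-\lambda v+o(1)\Big).$$
The Bayes risk is at most $R_N(P)$, so Gaussian maximum entropy gives $\mathrm h(p\mid T)\le\frac d2\ln(2\pi eR_N(P))$.

An integer variable of variance $s^2$ has entropy at most $\frac12\ln(2\pi e(s^2+1/12))$. Here $\operatorname{Var}T_k\le(N+N^2\mathbb Ep_k^2)/4$. Subadditivity and Jensen's inequality give
$$\mathrm H(T)\le\frac d2\Big(\ln\frac{\pi eN}2+\ln(1+v)+o(1)\Big).$$
At every $p\in P$, all but a fraction $Bn^{-1/2}$ of the coordinates have $|p_k|\le n^{-1/4}$. By Stirling's formula, each corresponding binomial has entropy $\frac12\ln(\pi eN/2)+o(1)$, uniformly. The other entropies are nonnegative. Hence $I(p;T)\le\frac d2(\ln(1+v)+o(1))$.

Adding the three bounds proves the first inequality. The second is $\ln y\le y-1$ at $y=\lambda(1+v)$. ∎

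**The Ball.** For $P=\{p:\|\mu_p\|^2\le B/n\}$, take any $\lambda>1/B$. Under $\Pi_\kappa$, the variable $n\|\mu_p\|^2$ has mean $n/(\kappa+1)$ and variance $O(1/d)$. So $\Pi_\kappa(P)\to1$ and $v\to1/\lambda$, and Lemma B.1 gives $\liminf nR_N(P)\ge1/(1+\lambda)$. Conversely, $B/(1+B)$ times the sample mean has risk at most $(B/(1+B)+o(1))/n$ on $P$. Letting $\lambda\downarrow1/B$ gives $nR_N(P)\to B/(1+B)$.

### B.2 The Upper Bound in Theorem 3

The exceptional set is measurable, because each information measure is continuous in $p$. We have
$$\mathbb E_\Pi e^{(\kappa-2)p_k^2/4}\le c_\kappa\sqrt{4\pi/(\kappa-2)}\le2.$$
By Markov's inequality, $\Pi(\|\mu_p\|^2>B/n)\le e^{-d}$ for a large constant $B$. This is negligible in the claimed bound.

Let $P$ consist of the exceptional laws with $\|\mu_p\|^2\le B/n$; we may assume $\Pi(P)>0$. Suppose that $\liminf x_{n+2m}(P)>x'>x$ along a subsequence. Theorem 1(i), applied with $x'$, gives a law in $P$ that is not $x$-exceptional. Indeed, convexity of $\mathsf K$ gives, for all $y\ge0$,
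$$\mathsf K\Big(\frac{x'^2}{x'+y}\Big)\ge\frac{x'}x\,\mathsf K\Big(\frac{x^2}{x+y}\Big).$$
This is a contradiction. Hence $\limsup nR_{n+2m}(P)\le1/(1+a-x)$, and Lemma B.1 gives the bound. ∎

### B.3 The Lower Bound in Theorem 3

Put $v=1/\lambda-1$ and fix $0<s<1/(a-x)$. Then $s<2/a<v$. Fix $0<\eta<\ln\frac{1+v}{1+s}$. We use the coordinates $q=\sqrt n\,p$ and $y=\sqrt{nd}\,\bar Z$, where $\bar Z$ is the mean of $n-2m$ samples.

**A Random Code.** Draw
$$J=\Big\lfloor\exp\Big\{\frac d2\Big(\ln\frac{1+v}{1+s}-\eta\Big)\Big\}\Big\rfloor$$
independent words $c_j\sim\mathcal N(0,(v-s)I)$. Choose $j$ uniformly and draw $q\sim\mathcal N(c_j,sI)$. With probability $1-o(1)$,
$$\|q\|_\infty^2\le4v\ln d=o(n),\qquad\|q\|^2=(v+o(1))d,\qquad\|q-c_j\|^2=(s+o(1))d. \tag{B.1}$$
We count any other outcome as a failure. Given such a $q$, the coordinates of $y-q$ are independent and centred, with variances $1+o(1)$ and bounded fourth moments. So, in probability, $\|y\|^2/d\to1+v$ and $\|y-c_j\|^2/d\to1+s$.

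Let $\varphi_t$ be the density of $\mathcal N(0,tI)$. Decode by maximizing the score $\ln(\varphi_{1+s}(y-c)/\varphi_{1+v}(y))$ over the words $c$. With probability $1-o(1)$, the correct word has score $\frac d2\ln\frac{1+v}{1+s}+o(d)$. For any other word, the exponential of the score has conditional mean $1$ given $y$. Markov's inequality and a union bound show that decoding succeeds with probability $1-o(1)$.

We can therefore fix a code and sets $P_1,\dots,P_J$ with the following properties:

- Every $q\in P_j$ satisfies (B.1) and is decoded as $j$ with probability $1-o(1)$, uniformly.
- The average over $j$ of $\mathcal N(c_j,sI)(P_j)$ is at least $1/2$.

The first property makes the sets disjoint. Their union $P$, viewed as a set of laws, is local with $B=v+1$.

**Its Mass.** By (B.1), the prior density of $q$ on $P_j$ is $\exp\{\frac d2(\ln\frac\lambda{2\pi}-\lambda v+o(1))\}$. The density of $\mathcal N(c_j,sI)$ there is $\exp\{-\frac d2(\ln(2\pi es)+o(1))\}$. Using $\lambda(1+v)=1$,
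$$
\Pi(P)\ge\frac J2\exp\Big\{\frac d2\big(\ln(\lambda s)+1-\lambda v+o(1)\big)\Big\}
=\exp\Big\{-\frac d2\Big(\ln\Big(1+\frac1s\Big)-\lambda+\eta+o(1)\Big)\Big\}.
$$

**Its Risk.** Estimate $q$ by $(c_{\hat\jmath}+sy)/(1+s)$, where $\hat\jmath$ is the decoded index, and project on the ball of radius $\sqrt{(v+1)d}$. With the correct index, the mean squared error per coordinate is at most $(s+s^2)/(1+s)^2+o(1)$. Decoding errors add $o(1)$. Thus
$$nR_{n-2m}(P)\le\frac s{1+s}+o(1),\qquad\limsup x_{n-2m}(P)\le a-\frac1s<x.$$
Apply Theorem 1(ii) with a parameter strictly between $(a-1/s)_+$ and $x$. It gives a learner that is accurate on the family and has $\mathcal Q_p(X)<n\mathsf K(x)$ throughout $P$. Every law in $P$ is therefore $x$-exceptional for this learner. Letting $s\uparrow1/(a-x)$ and $\eta\downarrow0$ completes the proof. ∎
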